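# The Limits of Adaptive Sparsification: Pass Lower Bounds for Covering LPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Quanrud (ICALP 2024) reduces approximate matroid intersection to $O(\log(n)/\epsilon)$ sparse instances. The reduction rests on a general lemma about covering LPs and on one property of matroids: near-optimal dual solutions have short descriptions. We show that, at this level of generality, the method has the best possible tradeoff between passes and memory.

Consider covering LPs whose $m$ constraints arrive in a stream and whose near-optimal solutions have $\kappa$-bit descriptions. With $\lambda\kappa$ bits of memory, a $(1+\epsilon)$-approximation takes
$$\Theta\!\left(\frac{\log(m/\kappa)}{\epsilon\log\lambda}\right)$$
passes in the worst case, provided that $\kappa$ and $\lambda$ exceed a fixed polynomial in $\log(m)/\epsilon$ and $\lambda\le(m/\kappa)^{1/4}$. The upper bound is adaptive sparsification with a larger step size. The lower bound holds for arbitrary randomized algorithms, with the same stream order in every pass.

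For explicit LPs with $d\ge\mathrm{poly}(1/\epsilon)$ variables and arbitrarily many constraints, we show that even estimating the optimum takes $\Omega(\log(d)/\epsilon)$ passes with up to $2^{\sqrt d}$ bits of memory. The same holds for the LP relaxation of the weighted intersection of $d$ partition matroids. Our hard instances are not intersections of two matroids.

**Keywords and phrases** Covering LPs, adaptive sparsification, matroid intersection, streaming lower bounds

## 1 Introduction

Adaptive sparsification solves a problem with many constraints through a short sequence of small random subproblems. This paper asks how short the sequence can be.

A *covering LP* minimizes $\langle b,x\rangle$ over $x\in\mathbb R^d_{\ge0}$ subject to $m$ constraints, or *rows*, $\langle A_i,x\rangle\ge\rho_i$. All data are nonnegative. A *$(1+\epsilon)$-approximate solution* is a feasible $x$ of cost at most $(1+\epsilon)\mathrm{OPT}$. An *estimate* is a number in $[\mathrm{OPT},(1+\epsilon)\mathrm{OPT}]$. Throughout, $\epsilon$ is at most a sufficiently small absolute constant, and $\log$ has base 2.

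**Adaptive sparsification.** Quanrud [15] reduces approximate matroid intersection, with $n$ elements and rank $k$, to $O(\log(n)/\epsilon)$ instances of size $O(k\log(n)/\epsilon)$. The reduction builds on Assadi's matching algorithm [3] and is related to Clarkson's method [8]. Each instance costs one scan of the ground set, and these scans give the leading term of the running time.

The reduction works on the dual covering LP and has two parts. The first, [15, Lemma 7], applies to any covering LP. It averages $O(\log(m)/\epsilon)$ solutions, each satisfying most rows under adaptively chosen weights. The second, [15, Lemmas 8 and 9], obtains these solutions from samples, using a union bound over $n^{O(k)}$ pairs of closed sets. Neither the number of rounds nor the sample size depends on any further property of matroids.

Blikstad and Tu [6] kept the reduction and accelerated the solver for the sparse instances. Huang and Kobayashi [11] noted that the reduction runs in $O(\log(n)/\epsilon)$ streaming passes, and gave an auction algorithm for two matroids with $O(1/\epsilon^2)$ passes. One may therefore ask whether the logarithm, or its product with $1/\epsilon$, can be removed from the general framework.

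**The model.** Rows arrive one at a time, in the same order in every pass. The algorithm keeps at most $S$ bits between arrivals and computes its output from its final state. Computation and random bits are free. It must succeed on every instance with probability at least $2/3$.

A *family* is a fixed feasible covering LP known to the algorithm. An *instance* is a subset of at most $m$ of its rows, presented by their indices. The family is *$\kappa$-compact* if there is a set $\mathcal X$ of at most $2^\kappa$ nonnegative vectors that contains a $(1+\epsilon/2)$-approximate solution to every instance. This is the property behind the union bound in [15], where $\kappa=O(k\log n)$.

We also consider *explicit* LPs, whose rows arrive as lists of $O(\log m)$-bit rational numbers.

**Earlier lower bounds.** Klein and Young [12] bound the number of iterations of Dantzig–Wolfe methods. Diakonikolas and Kornowski [9] give nearly tight bounds for deterministic algorithms that use matrix-vector products. Both restrict how the algorithm accesses the LP.

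For unrestricted streaming algorithms, Assadi, Karpov and Zhang [4] show that exact linear programming with memory $m^{1/p}$ needs $\Omega(p)$ passes. Assadi and Sundaresan [5] give nearly tight tradeoffs for integral set cover. Liu, Naidu, Nguyen and Sundaresan [13] prove that approximate semi-streaming matching needs $\Omega(\log(1/\epsilon))$ passes. We know of no earlier streaming lower bound for covering LPs that multiplies $1/\epsilon$ by an unbounded factor.

### 1.1 Results

**Compact families.** We first record what adaptive sparsification achieves with more memory. Tradeoffs of this kind are known [1, 3, 4], and we include a proof to have matching parameters.

▶ **Lemma 1.** *Let $\mu\ge3$ and $1\le\kappa\le m$. In a $\kappa$-compact family, a $(1+\epsilon)$-approximate solution can be computed in $R=\lceil 8(1+\log_\mu(m/\kappa))/\epsilon\rceil$ passes, storing $O(\mu(\kappa+\log R)/\epsilon)$ rows and $R$ members of $\mathcal X$.*

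Our main result is that no algorithm improves this tradeoff.

▶ **Theorem 2.** *Let $\Lambda=\log(m)/\epsilon$, $\kappa\ge\Lambda^4$, and $\Lambda^8\le\lambda\le(m/\kappa)^{1/4}$. There is a $\kappa$-compact family of at most $m^2$ rows for which computing a $(1+\epsilon)$-approximate solution with $\lambda\kappa$ bits of memory requires*
$$\Omega\!\left(\frac{\log(m/\kappa)}{\epsilon\log\lambda}\right)$$
*passes. Up to a constant factor, this many passes suffice for every such family.*

The algorithm of [15] uses $\kappa\cdot\mathrm{poly}(\Lambda)$ bits. For $\Lambda^4\le\kappa\le m^{0.99}$ and $\epsilon\ge1/\mathrm{polylog}(m)$, this much memory forces $\Omega(\log m/(\epsilon\log\log m))$ passes. In this range the original $O(\log(m)/\epsilon)$ bound is optimal up to a $\log\log m$ factor, which a larger step size recovers.

**Explicit LPs.** Like the dual of matroid intersection, the family in Theorem 2 may have more variables than fit in memory. The next theorem concerns LPs with few variables, and applies even to estimation.

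▶ **Theorem 3.** *Let $p\ge5$ and $(2^p\log(m)/\epsilon)^8\le d\le m^{1/p}$. Estimating the optimum of an explicit covering LP with $d$ variables and at most $m$ rows, using $m^{1/p}$ bits of memory, requires*
$$\Omega\Big(\min\big\{p/\epsilon,\ (p/\epsilon)^{2/3}\log^{1/3}d\big\}\Big)$$
*passes.*

Optimal vertices of explicit LPs have $\mathrm{poly}(d,\log m)$-bit descriptions, so Lemma 1 applies to them. For fixed $p\ge5$ and $\epsilon$, large $m$, and $d=\lceil\log^9m\rceil$, the number of passes is therefore $\Theta(p/\epsilon)$, with absolute implied constants.

If the number of rows is unrestricted, a logarithmic factor remains even with very large memory.

▶ **Theorem 4.** *Let $d\ge\epsilon^{-24}$ and $1\le S\le2^{\sqrt d}$. Estimating the optimum of a covering LP with $d$ variables and a 0/1 matrix, using $S$ bits of memory, requires $\Omega(\log(d)/\epsilon)$ passes. The hard instances have $(Sd)^{O(\log(d)/\epsilon)}$ rows.*

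▶ **Corollary 5.** *For the same parameters, $\Omega(\log(d)/\epsilon)$ passes are needed to estimate the maximum weight of a point in the intersection of $d$ partition matroid polytopes. Here each element arrives with its weight and its parts, and the intersection has rank at most $d$.*

### 1.2 High-level overview of the construction

We reduce from pointer chasing. A hidden path $v_0,\dots,v_L$ runs through a layered graph. Alice knows the arcs of the odd steps and Bob those of the even steps. With little communication, they need about $L$ messages to learn where the path ends.

**Chains.** Each LP variable is an assignment $u$ of signs to the vertices, so a normalized solution is a distribution over assignments. An arc $(a,a')$ gives a row requiring $\mathbb E\,u(a')\ge\mathbb E\,u(a)$. These rows telescope along the path, and a bias at its start must persist to its end.

Chains of this kind are standard in convex optimization. Arjevani and Shamir [2] divide one between two parties by parity, and Carmon, Jambulapati, Jin and Sidford [7] obtain an $\epsilon^{-2/3}$ bound from a chain with one link per constraint. A single chain of length $L$, however, gives a gap of only $O(1/L)$.

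**Checkpoints.** Our main ingredient concatenates $D$ chains of length $K$ while losing only a constant factor in the gap. A row guesses a *checkpoint* vertex at the end of each chain. On an assignment $u$, it finds the first guessed checkpoint whose sign is negative and evaluates only that chain.

Rows that follow the true path select the same chain for every $u$, so they still telescope. A good solution makes every true checkpoint positive. A row with a wrong guess is then evaluated, with probability at least $1/2$, in the first chain where its guess is wrong. That chain begins at a true vertex, which is what the analysis of a single chain needs.

Finally, we keep only a random sample of the assignments. Its size depends just logarithmically on the width of the graph, so the LP can have far fewer variables than there are pointers.

**Conclusion.** Our bounds limit the covering framework of [15]. They are not lower bounds on passes or queries for two matroids, where [11] already does better for fixed $\epsilon$. They show that such improvements must use more than compactness, and that a logarithm returns as the number of matroids grows.

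For the instances of Theorem 4, Fleischer's method [10] gives $O(\log(d)/\epsilon^2)$ passes with $\mathrm{poly}(d)$ memory. We leave open the remaining factor of $1/\epsilon$, and whether the second term in Theorem 3 is tight.

**Organization.** Section 2 constructs the LPs. Section 3 derives the lower bounds. Section 4 proves Lemma 1.

## 2 Hard instances

Fix an even integer $K\ge2$, integers $D\ge1$ and $s\ge2$, and a *bias* $w\in(0,1]$. Let $L=DK$. Take disjoint layers $V_0,\dots,V_L$, with $V_0=\{v_0\}$, $V_L=\{\oplus,\ominus\}$, and $|V_t|=s$ otherwise.

A *pointer instance* $f$ consists of functions $f_t:V_{t-1}\to V_t$ for $t\in[L]$. The vertices $v_0$ and $v_t=f_t(v_{t-1})$ are *true*, and all others are *false*. The *outcome* is $v_L$. Layers whose index is a multiple of $K$ are *checkpoint layers*, and the rest are *interior*. Step $t=(b-1)K+o$, where $o\in[K]$, has *block* $b$ and *offset* $o$.

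**Variables.** A *point* $u$ assigns a sign in $\{-1,1\}$ to every vertex of $V_1\cup\dots\cup V_L$, with $u(\oplus)=1$ and $u(\ominus)=-1$. Write $u^\circ(a)=u(a)$ for interior vertices and $u^\circ(a)=0$ otherwise. The variables will be indexed by points and have unit cost.

**Rows.** There are two variants. Each specifies a partition $J_1,\dots,J_r$ of the offsets, a function $\psi$, and a number $\gamma$.

| | $r$ | Partition | $\psi(z)$ | $\gamma$ | $\Gamma:=2\gamma/r$ |
|---|---|---|---|---|---|
| Narrow | $K$ | $J_j=\{j\}$ | $1/2+z/4$ | $w/8$ | $w/(4K)$ |
| Wide | $2$ | $J_1$ odd, $J_2$ even | $(1+\operatorname{sgn}z)/2$ | $w/(16\sqrt K)$ | $w/(16\sqrt K)$ |

In both, $\psi$ is nondecreasing and $\psi(z)+\psi(-z)=1$.

A row $i$ of *type* $j\in[r]$ consists of the following choices:

1. A checkpoint $c_b\in V_{bK}$ for each $b=0,\dots,D$. Necessarily $c_0=v_0$.
2. An arc $(a,a')\in V_{t-1}\times V_t$ for each step $t$ whose offset lies in $J_j$. An endpoint in a checkpoint layer must be the chosen checkpoint.

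For a point $u$, let
$$z_b(u)=\sum_{(a,a')}\big(u^\circ(a')-u^\circ(a)\big),$$
where the sum is over the row's arcs in block $b$. This is a signed sum of signs from distinct interior layers.

The row *stops* at the least $b\ge1$ with $u(c_b)=-1$. Its coefficient is
$$A_i(u)=\begin{cases}\psi(z_b(u))&\text{if the row stops at }b,\\ 1&\text{if it does not stop.}\end{cases}$$
Its right-hand side is $\rho_i=1/2+\gamma$ for type 1, and $\rho_i=1/2$ for all other types.

All coefficients lie in $[0,1]$. In the wide variant $z_b$ has $K-1$ terms, so it is odd and the coefficients are 0 or 1.

A row *belongs to $f$* if each of its arcs $(a,a')$, at step $t$, has $a'=f_t(a)$. Let $\mathrm{LP}(f)$ consist of these rows. Since $K$ is even, membership of an odd-type row depends only on the odd-indexed functions, and likewise for even types.

A row chooses at most one vertex per layer, in layers determined by its type. Hence the family has at most $rs^L$ rows. In the narrow variant it has at most $Ks^{3D}$ rows, of which at most $Ks^{2D}$ belong to any $f$.

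Define
$$B=2^De^{w^2L},\qquad d_0=2(32/\Gamma)^4B^2L\log s.\tag{1}$$

▶ **Lemma 6.** *In either variant, for every integer $d\ge d_0$, there is a list of $d$ points, chosen independently of $f$, such that the following hold with these points as variables.*

(a) *The whole family has a feasible solution of cost at most $2$.*

(b) *If $f$ has outcome $\ominus$, then $\mathrm{LP}(f)$ has optimum at least $1+\Gamma$.*

(c) *If $f$ has outcome $\oplus$, then $\mathrm{LP}(f)$ has optimum at most $1+\Gamma/2$.*

Section 2.1 establishes the gap over all points, and Section 2.2 selects the list.

### 2.1 The gap

▶ **Lemma 7.** *If the outcome is $\ominus$, then $\mathrm{LP}(f)$ contains $r$ rows, one of each type, whose coefficients sum to $r/2$ at every point.*

**Proof.** For each type, take the row whose checkpoints and arcs lie on the true path. Fix a point $u$. These rows have the same checkpoints and $u(v_L)=-1$, so they all stop at the same block.

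Their arcs partition the true path in that block. Its endpoints are checkpoints, so the $r$ values of $z_b(u)$ sum to zero. In the narrow variant, the claim follows because $\psi$ is affine. In the wide variant, it follows from $\psi(z)+\psi(-z)=1$. ◀

For a path $v$ ending at $\oplus$, let $\nu_v$ be the following distribution on points. Signs are independent. True vertices in checkpoint layers have sign $1$, true interior vertices have signs of mean $w$, and the remaining signs in $V_1,\dots,V_{L-1}$ are uniform.

▶ **Lemma 8.** *If the outcome is $\oplus$, then $\mathbb E_{\nu_v}A_i\ge\rho_i$ for every row $i$ of $\mathrm{LP}(f)$.*

**Proof.** If all checkpoints of the row are true, it never stops and its expectation is $1$. So assume that some checkpoint is false. The row can stop only at a false checkpoint, and the block where it stops is independent of all interior signs.

Fix a block $b$ with $c_b$ false. We first show that
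$$\mathbb E\,\psi(z_b)\ge1/2.\tag{2}$$
The contributions of the arcs to $z_b$ are independent. There are two cases for an arc.

- Its tail is a true interior vertex. Then its head is true. The head is also interior, since otherwise it would be the false vertex $c_b$. The contribution is a difference of two independent signs of mean $w$, and is symmetric about zero.
- Its tail is false or lies in a checkpoint layer. Then the tail contributes a uniform sign or zero. If the head is interior, its sign has mean $0$ or $w$, and we replace it by a uniform sign. This makes the contribution symmetric and, by monotonicity, does not increase $\mathbb E\,\psi(z_b)$.

After these replacements $z_b$ is symmetric, so $\psi(z_b)$ has mean $1/2$. This proves (2), and hence the lemma for every type except type 1.

For type 1, let $b$ be the first block with $c_b$ false. The row stops there with probability at least $1/2$. By (2), it suffices to prove $\mathbb E\,\psi(z_b)\ge1/2+2\gamma$ for this block.

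Since $c_{b-1}$ is true, the arc at offset 1 is on the true path. It contributes a sign $\beta$ of mean $w$. In the narrow variant $z_b=\beta$, and $\mathbb E\,\psi(z_b)=1/2+w/4$ as required.

In the wide variant, apply the replacements above to the other $K/2-1$ arcs. Each has two interior endpoints and now contributes a difference of two independent, identically distributed signs. Their sum is $P-P'$, where $P$ and $P'$ are independent copies of a sum of $K/2-1$ independent signs. The difference $P-P'$ is even and symmetric. Therefore
$$\mathbb E\,\psi(z_b)\ge\Pr[\beta+P-P'>0]=\frac12+\frac w2\Pr[P=P'].$$

By Chebyshev's inequality, $P$ is within $\sqrt{2K}$ of its mean with probability at least $3/4$. It has at most $\sqrt{2K}+1$ possible values in that interval. Cauchy–Schwarz gives
$$\Pr[P=P']\ge\frac{9/16}{\sqrt{2K}+1}\ge\frac1{4\sqrt K}.$$
Thus $\mathbb E\,\psi(z_b)\ge1/2+w/(8\sqrt K)=1/2+2\gamma$. ◀

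### 2.2 Reducing the number of variables: proof of Lemma 6

In this subsection, expectations are over a uniformly random point. The density of $\nu_v$ is
$$\ell_v(u)=\prod_{b=1}^{D-1}\big(1+u(v_{bK})\big)\prod_{t:\,K\nmid t}\big(1+w\,u(v_t)\big).$$
Hence $\mathbb E\,\ell_v^2=2^{D-1}(1+w^2)^{L-D}\le B$.

Let $\mathcal L$ contain these densities, for all paths ending at $\oplus$, together with the constant density $1$. Set $\eta=\Gamma/32$. For $\ell\in\mathcal L$, let $\tilde\ell=\min\{\ell,B/\eta\}$. Then
$$\mathbb E[\ell-\tilde\ell]\le(\eta/B)\,\mathbb E\,\ell^2\le\eta.\tag{3}$$

Draw $u_1,\dots,u_d$ independently and uniformly. Let $g$ be a row function $A_i$ or the constant function $1$. By Hoeffding's inequality,
$$\Big|\frac1d\sum_{h=1}^d\tilde\ell(u_h)g(u_h)-\mathbb E[\tilde\ell g]\Big|\le\eta\tag{4}$$
fails with probability at most $2\exp(-2d\eta^4/B^2)\le2s^{-4L}$. There are at most $s^L(rs^L+1)\le s^{3L}$ pairs $(\ell,g)$. So some list of points satisfies (4) for all of them. Fix such a list.

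For (a), each $z_b$ is symmetric under the uniform distribution and independent of the stopping block. Hence $\mathbb E A_i\ge1/2$ for every row in the family. By (4), the vector $x_h=2/d$ covers each row to at least $1-2\eta\ge5/8\ge\rho_i$.

For (b), add the $r$ constraints from Lemma 7. This gives $(r/2)\sum_hx_h\ge r/2+\gamma$, so $\sum_hx_h\ge1+\Gamma$.

For (c), take $x_h=\tilde\ell_v(u_h)/d$. Its cost is at most $1+\eta$. By Lemma 8, (3) and (4), it covers each row of $\mathrm{LP}(f)$ to at least $\rho_i-2\eta\ge(1-4\eta)\rho_i$. Rescaling gives a feasible solution of cost at most
$$\frac{1+\eta}{1-4\eta}\le1+16\eta=1+\Gamma/2.$$
This proves Lemma 6. ◀

## 3 Pass lower bounds

Take $N$ copies of the family from Lemma 6 on disjoint sets of variables. Pointer instances $f^1,\dots,f^N$ define an instance whose $c$th part is $\mathrm{LP}(f^c)$. The stream lists all rows of even type, followed by all rows of odd type.

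▶ **Lemma 9.** *Suppose that*
$$\Gamma\ge40\epsilon\qquad\text{and}\qquad s\ge400L^3(S/N+\log s).\tag{5}$$
*Then computing a $(1+\epsilon)$-approximate solution to these instances with $S$ bits of memory takes more than $L/2$ passes. For $N=1$, the same holds for estimating the optimum.*

### 3.1 Pointer chasing: proof of Lemma 9

We need a direct-sum form of the pointer chasing bound of Nisan and Wigderson [14]. The proof follows the usual information-theoretic argument; see, for example, [16].

▶ **Lemma 10.** *Let $f^1,\dots,f^N$ be independent, uniformly random pointer instances. Alice holds their odd-indexed functions and Bob their even-indexed functions. Starting with Bob, they deterministically exchange $L$ alternating messages of $S$ bits each. If $s\ge400L^3(S/N+\log s)$, then any rule that guesses the outcomes from the messages is correct on an expected fraction of at most $0.55$ of them.*

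**Proof.** Let $\Pi_t$ consist of the first $t$ messages and the vertices $v^c_1,\dots,v^c_{t-1}$ for all $c$. Let $\delta_t$ be the expected total variation distance between the law of $v^c_t$ given $\Pi_t$ and the uniform law on $V_t$, averaged over $c$. Since Bob speaks first, $\delta_1=0$.

To pass from $\Pi_t$ to $\Pi_{t+1}$, the player who holds the functions $f^c_t$ announces the vertices $v^c_t$ and sends message $t+1$. Thus $\Pi_t$ is itself the transcript of a deterministic protocol, and the players' inputs are independent given $\Pi_t$. The functions $f^c_{t+1}$ belong to the other player, so their conditional law is the same given $\Pi_{t+1}$ as given $\Pi_t$.

Fix $1\le t<L$. For $a\in V_t$, let $\tau^c(a)\in[0,1]$ be the total variation distance between the law of $f^c_{t+1}(a)$ given $\Pi_t$ and the uniform law. Then
$$\delta_{t+1}=\frac1N\sum_c\mathbb E\,\tau^c(v^c_t)\le\delta_t+\frac1{Ns}\sum_{c,a}\mathbb E\,\tau^c(a).$$

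The values $f^c_{t+1}(a)$ are independent, so
$$\sum_{c,a}I\big(f^c_{t+1}(a);\Pi_t\big)\le H(\Pi_t)\le L(S+N\log s).$$
Pinsker's and Jensen's inequalities now give
$$\delta_{t+1}\le\delta_t+\sqrt{\frac{L(S/N+\log s)}{s}}\le\delta_t+\frac1{20L}.$$
Hence $\delta_L\le1/20$. Guesses based on $\Pi_L$ are correct with average probability at most $1/2+\delta_L$. ◀

**Proof of Lemma 9.** Suppose an algorithm uses at most $L/2$ passes. Bob can generate the first part of the stream and Alice the second. They simulate the algorithm with $L$ messages, each a memory state. The last message determines the output.

Suppose the output is a $(1+\epsilon)$-approximate solution. Guess $\ominus$ for a copy exactly when the solution costs at least $1+\Gamma$ on that copy. By Lemma 6(b), every outcome $\ominus$ is guessed correctly. By Lemma 6(c), each wrong guess comes from a copy whose cost exceeds its optimum by at least $\Gamma/2$.

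By Lemma 6(a), the total excess is at most $\epsilon\,\mathrm{OPT}\le2\epsilon N$. So at most $4\epsilon N/\Gamma\le N/10$ guesses are wrong. The expected fraction of correct guesses is therefore at least $(2/3)(9/10)=0.6$. Fixing the random bits contradicts Lemma 10.

For $N=1$, an estimate determines the outcome, because $(1+\epsilon)(1+\Gamma/2)<1+\Gamma$. This gives the same contradiction. ◀

### 3.2 Compact families: proof of Theorem 2

Use the narrow variant with $w=1$, $d=\lceil d_0\rceil$, and
$$K=2\Big\lfloor\frac1{320\epsilon}\Big\rfloor,\qquad D=\Big\lfloor\frac{\log(m/\kappa)}{4\log\lambda}\Big\rfloor,\qquad s=\lfloor\lambda^2\rfloor,\qquad N=\lfloor\kappa/\Lambda^4\rfloor.$$
The hypotheses give $D,N\ge1$, $L\le\Lambda$, and $\Gamma\ge40\epsilon$. Also $NK\le\kappa$ and $s^{2D}\le m/\kappa$. Thus each instance has at most $NKs^{2D}\le m$ rows, and the family has at most $NKs^{3D}\le m^2$.

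**Compactness.** Consider a nonempty set of rows from one copy. Let $x$ be an optimal solution and $z$ its cost. We have $z\le2$ by Lemma 6(a), and $z\ge1/2$ because coefficients are at most $1$.

Sample $h=O(\log(m)/\epsilon^2)$ variables from the distribution $x/z$. By Hoeffding's inequality and a union bound, some sample has an empirical distribution $x'$ with
$$\langle A_i,x'\rangle\ge\rho_i/z-\epsilon/32\ge(1-\epsilon/8)\rho_i/z$$
for all the given rows. Multiply $x'$ by the least multiple of $\epsilon/8$ that is at least $z/(1-\epsilon/8)$. The result is feasible and costs at most $(1+\epsilon/2)z$.

There are $O(d^h/\epsilon)$ vectors of this form, including the zero vector for an empty set of rows. By (1), $\log d=O(\Lambda)$. So each vector has a description of $O(\Lambda^3)$ bits, which is at most $\Lambda^4$ because $\epsilon$ is small. Taking one vector per copy shows that the family is $\kappa$-compact.

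**Lower bound.** With $S=\lambda\kappa$, we have $S/N\le2\lambda\Lambda^4$. Therefore
$$400L^3(S/N+\log s)\le1600\lambda\Lambda^7\le s,$$
using $\lambda\ge\Lambda^8$ and that $\Lambda$ is large. By Lemma 9, more than $DK/2=\Omega(\log(m/\kappa)/(\epsilon\log\lambda))$ passes are needed.

**Upper bound.** Apply Lemma 1 with $\mu=\lfloor\sqrt\lambda\rfloor$. The number of passes is as claimed. A row takes $O(\log m)$ bits, so the memory used is $O(\sqrt\lambda\,\kappa\Lambda)\le\lambda\kappa$. ◀

### 3.3 Explicit LPs and many matroids

In this subsection $N=1$.

**Proof of Theorem 3.** By increasing $\epsilon$ slightly, assume that $1/\epsilon$ is an integer. Use the narrow variant with $S=m^{1/p}$, $s=\lfloor S^2\rfloor$, and $D=\lfloor p/5\rfloor$. Let $K$ be the largest even integer for which $w=160\epsilon K$ satisfies
$$w\le1\qquad\text{and}\qquad w^2DK\le(\ln d)/8.$$
The value $K=2$ qualifies. Hence
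$$L=DK=\Omega\Big(\min\big\{p/\epsilon,\ (p/\epsilon)^{2/3}\log^{1/3}d\big\}\Big).$$

We have $\Gamma=40\epsilon$ and $L\le p/\epsilon$. Since $S\ge d\ge(p/\epsilon)^8$, condition (5) holds. Each instance has at most $Ks^{2D}\le S^{4D+1}\le m$ rows, and all its numbers have $O(\log m)$ bits. Finally, $B^2\le4^Dd^{1/4}$, so
$$d_0=O\big(d^{1/4}\,2^p\epsilon^{-5}\log m\big)\le d.$$
Lemmas 6 and 9 now apply. ◀

**Proof of Theorem 4.** Use the wide variant with
$$K=2\Big\lfloor\frac1{1280\epsilon}\Big\rfloor,\qquad w=\frac1{\sqrt K},\qquad D=\Big\lfloor\frac{\ln d}{16}\Big\rfloor,\qquad s=\lceil Sd\rceil^2.$$
Then $\Gamma=\gamma=1/(16K)\ge40\epsilon$. Also $L\le(\ln d)/\epsilon\le d^{1/12}$, so (5) holds.

We have $B=(2e)^D\le d^{1/8}$ and $\log s=O(\sqrt d)$. Therefore
$$d_0=O\big(\epsilon^{-5}d^{3/4}\log d\big)=O\big(d^{23/24}\log d\big)\le d.$$
By Lemmas 6 and 9, more than $DK/2=\Omega(\log(d)/\epsilon)$ passes are needed. The matrix is 0/1 and has at most $2s^L$ rows. ◀

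**Proof of Corollary 5.** View each row $i$ in the proof of Theorem 4 as a subset $A_i\subseteq[d]$. It is nonempty by Lemma 6(a). The dual LP is
$$\text{maximize }\sum_i\rho_iy_i\quad\text{over }y\ge0\quad\text{s.t.}\quad\sum_{i:\,h\in A_i}y_i\le1\ \text{ for all }h\in[d].$$

For each $h$, take the partition matroid that allows at most one row containing $h$ and leaves the other rows free. The constraints $y_i\le1$ are already implied, so the feasible region is the intersection of these $d$ matroid polytopes. Common independent sets are collections of disjoint nonempty subsets of $[d]$, and have size at most $d$. The claim follows from LP duality. ◀

## 4 MWU analysis

We prove Lemma 1. The algorithm is that of [3, 15] with step size $\mu$. Rows are sampled independently, so that sufficiently heavy rows are always included. This is what replaces $\log m$ by $\log(m/\kappa)$.

Let $\alpha=\epsilon/8$, $T=(\mu/\alpha)(\kappa+\ln(10R))$, and $W_j=m(1+\alpha)^{j-1}$. In pass $j=1,\dots,R$, do the following.

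1. When row $i$ arrives, compute its weight $\omega_i=\mu^q$, where $q$ is the number of stored solutions $x^{(1)},\dots,x^{(j-1)}$ that violate it.
2. Keep the row with probability $\min\{1,T\omega_i/W_j\}$. Abort if more than $2T$ rows are kept.
3. At the end of the pass, store a cheapest $x^{(j)}\in\mathcal X$ that satisfies the kept rows, and discard those rows.

The output is $\sum_jx^{(j)}/((1-2\alpha)R)$. The storage is as claimed.

We first show that, with probability at least $4/5$, the algorithm never aborts and the total weight in each pass $j$ is at most $W_j$. The weight bound holds for $j=1$. Suppose it holds in pass $j$. The expected sample size is then at most $T$, so the algorithm aborts with probability at most $e^{-T/3}\le1/(10R)$.

Fix $x\in\mathcal X$ whose violated rows weigh more than $\alpha W_j/\mu$. The probability that none of them is kept is at most $e^{-T\alpha/\mu}=e^{-\kappa}/(10R)$. By a union bound over $\mathcal X$, the rows violated by $x^{(j)}$ weigh at most $\alpha W_j/\mu$, except with probability $1/(10R)$. In that case the next total weight is at most $W_j+\alpha W_j=W_{j+1}$. A union bound over the passes proves the claim.

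Assume this event, and suppose that row $i$ is violated by $q\ge1$ of the $R$ solutions. In the last pass $j$ where this happens, the row was not kept. Its sampling probability was therefore less than $1$, and
$$\mu^{q-1}<W_j/T\le(m/\kappa)e^{\alpha R}.$$
It follows that $q\le1+\log_\mu(m/\kappa)+\alpha R\le2\alpha R$. Every row is thus satisfied by at least $(1-2\alpha)R$ of the solutions, and the output is feasible.

Each sample is a subset of the instance, so each $x^{(j)}$ costs at most $(1+\epsilon/2)\mathrm{OPT}$. The output costs at most
$$\frac{1+\epsilon/2}{1-\epsilon/4}\,\mathrm{OPT}\le(1+\epsilon)\mathrm{OPT}.$$
This proves Lemma 1. ◀
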